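# Packet Scheduling Beyond the Normal Approximation: Exact Convexity of Shannon's Cone-Packing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-efficient packet scheduling rests on the property that the energy of a packet is a decreasing and convex function of its blocklength. For short packets, this property has been studied through the normal approximation, with the remainder discarded. We prove it for Shannon's exact cone-packing bound for equal-energy codes on the complex Gaussian channel. It holds for every blocklength $m\ge1$, every payload of $N>1$ bits and every error probability $0<\epsilon<1-2^{-N}$, and even the square root of the energy is convex. When $\epsilon\le1/2$ and both $m$ and $N$ exceed explicit thresholds of order $1+[Q^{-1}(\epsilon)]^2$, we also show that the energy of the best code lies between the bounds for $N$ and $N+2$ bits. Under these conditions, the minimum energy for sending a sequence of separately encoded packets with deadlines is enclosed by two convex programs whose payloads differ by two bits per packet. We also show that the energy of the best code is not always exactly convex.

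## I. Introduction

A transmitter can save energy by spreading a packet over more channel uses, but arrival times and deadlines limit how far it can do so. The resulting scheduling problem is well understood when energy is computed from the capacity formula; see, e.g., [1], [2]. The optimal algorithms use two facts: the energy decreases with the blocklength, and it is convex in the blocklength.

Xu, Chang, Lin, Shen and Zhu [3] asked whether these facts survive for finite blocklength codes. They adopted the normal approximation of [4] and proved both on bounded intervals of blocklengths. Later studies use the same approximation. Work [5] treats bandwidth and power allocation with a simplified dispersion, and work [6] finds a region where the approximate error probability is jointly convex in blocklength and power. Convexity results for actual codes, such as [7], fix the code and vary the signal-to-noise ratio (SNR).

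Convexity of an approximation does not transfer to the quantity approximated. At a given rate, the second difference of the energy in $m$ is of order $1/m$, far below the discarded remainder. Moreover, a scheduler varies $m$ at a fixed payload, and so moves a packet from very high to very low SNR.

The natural exact object is Shannon's cone-packing bound [8], which coincides with the minimax meta-converse for equal-energy codes [9]. At fixed SNR and error probability, it is asymptotically within one nat of the optimum [10], and even within Euler's constant [11]; see [12] for the high-SNR limit. However, the energy in this bound is defined by two nested quantile equations, and the blocklength enters them as a dimension. We are not aware of an earlier result on its convexity in the blocklength. Our contributions are the following.

- We prove that the cone-packing energy is strictly decreasing and strictly convex on $m\ge1$, for all $N>1$ and $0<\epsilon<1-2^{-N}$ (Theorem 1). The proof lets the payload grow continuously. The required amplitude then obeys a scalar differential equation, and we show that this equation preserves convexity in the dimension.
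- We give a nonasymptotic form of the comparison between cone packing and random coding (Theorem 2). Under an explicit condition on $(m,N,\epsilon)$, it places the energy of the best equal-energy code between two convex functions that are two bits apart. An example shows that Theorem 1 cannot hold verbatim for the best code.
- Under the same condition, we obtain a polynomial-time offline scheduler with a guarantee relative to all schedules and all per-packet equal-energy codes (Theorem 3).

**Synopsis:** Section II sets up the model. Section III states the convexity results, and Section IV applies them to scheduling. Section V evaluates the guarantees in two examples, and Section VI concludes. The main proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model and the Cone-Packing Bound

Each packet sees a known constant channel coefficient and circularly symmetric complex Gaussian noise of unit power. A code consists of $2^N$ equiprobable codewords in $\mathbb C^m$, each of energy $E$, so its power is $E/m$. Let $E^*(m,N,\epsilon)$ be the least $E$ for which some code has average error probability at most $\epsilon$ at unit channel gain. At power gain $h$, the least energy is $E^*/h$.

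Let $Z$ be standard normal, with density $\phi$ and tail function $Q$. For real $\nu>0$, let $\chi_\nu$ be an independent chi variable with $\nu$ degrees of freedom. Define $c=c(\nu,\alpha)$ and $\delta=\delta(\nu,\alpha,\epsilon)$ by

$$\Pr\{Z>c\chi_\nu\}=\alpha,\qquad \Pr\{c\chi_\nu+Z>\delta\}=\epsilon. \tag{1}$$

Both are smooth on $\nu>0$ and $\alpha,\epsilon\in(0,1)$, by the implicit function theorem. Also, $\delta>0$ exactly when $\epsilon<1-\alpha$.

For integer $\nu$, the cone in $\mathbb R^{\nu+1}$ whose half-angle has cotangent $c$ contains a fraction $\alpha$ of all directions. Standard Gaussian noise moves the point at distance $\delta$ along its axis out of the cone with probability $\epsilon$. Since $m$ complex symbols span $2m$ real dimensions, we define the *cone-packing energy*

$$E_{\rm c}(m,N,\epsilon)\triangleq\tfrac12\,\delta(2m-1,2^{-N},\epsilon)^2 . \tag{2}$$

This definition makes sense for real $m$ and $N$. For integers $m,N\ge1$ and $\epsilon<1-2^{-N}$, Shannon's converse [8] states that

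$$E_{\rm c}(m,N,\epsilon)\le E^*(m,N,\epsilon). \tag{3}$$

### B. Packet Scheduling Problem with Optimal Codes

We use the scheduling model of [3]. Packet $k\in\{1,\dots,K\}$ has $N_k\ge2$ bits, power gain $h_k>0$ and target error probability $\epsilon_k\in(0,1/2]$. Its arrival time $G_k$ and deadline $D_k$ are integers, both increasing in $k$, with $G_1=0$ and $G_{K+1}=D_K$. Packets are encoded separately and sent in order without idling. Given an integer $\hat m\ge1$ and a power limit $P_{\max}\in(0,\infty]$, the problem is

$$
\begin{aligned}
J^*\triangleq\min_{m_1,\dots,m_K\in\mathbb Z}\ &\sum_{k=1}^K E^*(m_k,N_k,\epsilon_k)/h_k\\
\text{s.t. }\ &G_{k+1}\le\textstyle\sum_{i=1}^k m_i\le D_k,\quad m_k\ge\hat m,&&\forall k,\\
&E^*(m_k,N_k,\epsilon_k)\le h_kP_{\max}m_k,&&\forall k.
\end{aligned}\tag{4}
$$

An infeasible problem has value $+\infty$. Unlike the problem in [3], problem (4) optimizes over the codes themselves.

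## III. Monotonicity and Convexity of the Energy Function

Define

$$I(\nu,t)\triangleq\int_0^\infty r^{\nu-1}e^{-r^2/2+tr}\,dr,\quad \psi(\nu,t)\triangleq\frac{I(\nu+1,t)}{I(\nu,t)},\quad R(\nu,t)\triangleq\frac{\psi(\nu,t)}{\psi(\nu,0)}, \tag{5}$$

and the following functions of $(\nu,\alpha)$:

$$A\triangleq\frac\nu2\ln(1+c^2),\qquad x\triangleq\frac{c}{\sqrt{1+c^2}},\qquad B\triangleq e^A,\qquad C\triangleq Bx. \tag{6}$$

Thus $x$ is the cosine of the half-angle of the cone. The next proposition replaces the second equation of (1) by an initial value problem.

**Proposition 1.** *Fix $\epsilon\in(0,1)$ and let $\alpha_0\triangleq\min\{1/2,1-\epsilon\}$. Then*

$$-\frac{\partial\delta}{\partial\alpha}=\sqrt{2\pi}\,B\,R(\nu,\delta x),\qquad \delta(\nu,\alpha_0,\epsilon)=\max\{Q^{-1}(\epsilon),0\}. \tag{7}$$

**Proof:** See Appendix A. ∎

The initial value in (7) does not depend on $\nu$. All dependence on the blocklength therefore enters through the right-hand side, which can be analyzed exactly. This leads to the main result.

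**Theorem 1.** *Let $0<\alpha<1/2$ and $0<\epsilon<1-\alpha$. For every real $\nu\ge1$,*

$$\frac{\partial\delta}{\partial\nu}<0,\qquad \frac{\partial^2\delta}{\partial\nu^2}\ge0 .$$

*Consequently, for $N>1$ and $0<\epsilon<1-2^{-N}$, the function $\sqrt{E_{\rm c}}$ is convex on $m\ge1$. The energy $E_{\rm c}$ and the power $E_{\rm c}/m$ are strictly decreasing and strictly convex there.*

**Proof:** See Appendix B. ∎

**Remark 1.** The theorem places no upper limit on $m$ and no condition on the SNR. It also shows that the pairs of blocklength and power that meet a given error target under the cone-packing bound form a convex set.

**Remark 2.** By (1), $\delta$ is the noncentrality at which the one-sided Student $t$-test of level $\alpha$ has power $1-\epsilon$. Theorem 1 says that this noncentrality is convex in the degrees of freedom. In particular, $E_{\rm c}$ can be evaluated with standard noncentral $t$ routines.

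We now return to actual codes. Define

$$L(m,N)\triangleq(2m-1)\left[1-\exp\left(-\frac{[Q^{-1}(2^{-N})]^2}{2m-1}\right)\right]. \tag{8}$$

For $N\ge2$, this quantity increases with $m$ and is of order $\min\{m,N\}$.

**Theorem 2.** *Let $m\ge1$ and $N\ge2$ be integers, and let $0<\epsilon\le1/2$. Write $z=Q^{-1}(\epsilon)$ and $L=L(m,N)$. Suppose that $g>0$ and $\rho\in(0,1)$ satisfy*

$$2^{g\rho}(1-\rho)\ge1,\qquad 2^{g/L}\left(1+\frac z{\sqrt L}\right)\le\sqrt{1+\rho}. \tag{9}$$

*Then*

$$E_{\rm c}(m,N,\epsilon)\le E^*(m,N,\epsilon)\le E_{\rm c}(m,N+g,\epsilon)\le2^{4g/L}E_{\rm c}(m,N,\epsilon). \tag{10}$$

*In particular, one may take $g=2$ if $L\ge\max\{25z^2,70\}$, and $g=3$ if $L\ge\max\{10z^2,110\}$.*

**Proof:** See Appendix C. ∎

**Remark 3.** If (9) holds at one blocklength, it holds at every larger one. If codewords may have any energy up to $E$, the upper bound on $E^*$ is unchanged. The lower bound becomes $E_{\rm c}(m+\frac12,N,\epsilon)$, by Shannon's device of adding one real coordinate [8].

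The next result shows that $E_{\rm c}$ cannot be replaced by $E^*$ in Theorem 1. It concerns the limit $\epsilon\to0$, which lies outside (9).

**Proposition 2.** *For every integer $N\ge3$ and all sufficiently small $\epsilon$, the sequence $m\mapsto E^*(m,N,\epsilon)$ is not convex.*

**Proof:** Let $M=2^N$, and let $\varrho$ be the largest cosine between two codewords, viewed in $\mathbb R^{2m}$. The maximum likelihood error probability lies between $1/M$ times and $M$ times $Q(\sqrt{E(1-\varrho)})$. Hence

$$\lim_{\epsilon\to0}\frac{E^*(m,N,\epsilon)}{\ln(1/\epsilon)}=\frac2{1-\varrho^*},$$

where $\varrho^*$ is the least possible $\varrho$. By Rankin's theorem [13], $\varrho^*=0$ if $2m+2\le M\le4m$, and $\varrho^*=-1/(M-1)$ if $M\le2m+1$. At $m=M/2-2$, $M/2-1$ and $M/2$, the limits are therefore $2$, $2$ and $2-2/M$. The middle value exceeds the average of the other two. ∎

## IV. Offline Scheduling with a Guarantee over All Codes

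For $g\ge0$, let $\mathcal P(g)$ be problem (4) with every $E^*(m_k,N_k,\epsilon_k)$ replaced by $E_{\rm c}(m_k,N_k+g,\epsilon_k)$. Let $J(g)$ be its value.

**Theorem 3.**

**(a)** *Problem $\mathcal P(g)$ minimizes a separable strictly convex function over the integer points of a polytope with a totally unimodular constraint matrix. It can be solved with a number of arithmetic operations and evaluations of $E_{\rm c}$ that is polynomial in $K$ and $\log D_K$.*

**(b)** *Suppose that each packet satisfies (9) at $m=\hat m$, with a common $g$. Then every feasible schedule of $\mathcal P(g)$ is realized by codes that meet all the error targets, and*

$$J(0)\le J^*\le J(g). \tag{11}$$

*If also $P_{\max}=\infty$, then $J(g)\le2^{4g/L_0}J^*$, where $L_0=\min_kL(\hat m,N_k)$.*

**Proof:** By Theorem 1, the objective is separable and strictly convex, and each power constraint is a lower bound on $m_k$. This integer bound is found, or shown to exceed $D_K$, by bisection. Up to sign, each constraint row then consists of consecutive ones, so the matrix is totally unimodular. Hochbaum and Shanthikumar [14] show that separable convex integer programs with such matrices can be solved, given function values, in time polynomial in the dimension and in the logarithm of the right-hand sides. This proves (a).

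By Remark 3, (10) holds for every $m_k\ge\hat m$. The feasible sets of $\mathcal P(g)$, (4) and $\mathcal P(0)$ are thus nested in increasing order, and their objectives are ordered the opposite way. This gives realizability and (11). If $P_{\max}=\infty$, the feasible sets coincide, and the last inequality in (10) gives $J(g)\le2^{4g/L_0}J(0)$. ∎

When integrality is relaxed, the marginal energies are continuous and strictly increasing on all of $m\ge1$. The multi-level water-filling method of [2], [3] then applies without the upper limits on $m_k$ imposed in [3].

## V. Numerical Examples

The following figures come from evaluating (8) and Theorem 2 directly.

First take the parameters of [3], namely $N=1.2\times10^4$ and $\epsilon=5\times10^{-4}$. There, convexity of the approximate energy is guaranteed for $m$ from $200$ to about $3\times10^3$. Here $25z^2<271<L(137,N)$, so the two-bit enclosure by convex functions holds for every $m\ge137$. With $\hat m=200$ and no power limit, we have $L_0>398$. The solution of $\mathcal P(2)$ then uses less than $1.5\%$ more energy than the optimum of (4), for any number of packets, any gains, and any feasible arrival times and deadlines.

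Next take a short packet with $N=256$ and $\epsilon=10^{-5}$. Here $z^2<18.2$ and $[Q^{-1}(2^{-N})]^2>347$, so $L(128,N)>189>10z^2$. The three-bit enclosure holds for every $m\ge128$.

## VI. Conclusions

We have shown that the cone-packing energy is decreasing and convex in the blocklength over its whole nontrivial parameter range. Under condition (9), the energy of the best equal-energy code is enclosed by two such functions, and the scheduling problem over all per-packet equal-energy codes is enclosed by two convex programs. We have not treated joint encoding of several packets or channels unknown to the transmitter. We also leave open whether $E^*$ itself is exactly convex in the regime of Theorem 2.

## Appendix A: Proof of Proposition 1

Let $s=(1+c^2)^{-1/2}$, so that $x=cs$ and $B=s^{-\nu}$. Rescaling the integration variable by $s$ gives, for real $d$ and $j\in\{0,1\}$,

$$\mathbb E\big[\chi_\nu^{\,j}\,\phi(d-c\chi_\nu)\big]=\phi(d)\,s^{\nu+j}\,\frac{I(\nu+j,\,d\,x)}{I(\nu,0)} .$$

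Equations (1) read $\alpha=\mathbb E\,Q(c\chi_\nu)$ and $\epsilon=\mathbb E\,Q(\delta-c\chi_\nu)$. Differentiating them in $c$ at fixed $(\nu,\epsilon)$ yields

$$\frac{d\alpha}{dc}=-\frac{s^{\nu+1}\psi(\nu,0)}{\sqrt{2\pi}},\qquad \frac{d\delta}{dc}=s\,\psi(\nu,\delta x). \tag{12}$$

Their ratio is the differential equation in (7). At $\alpha=1/2$ we have $c=0$ and $\delta=Q^{-1}(\epsilon)$. At $\alpha=1-\epsilon$ we have $\delta=0$. ∎

## Appendix B: Proof of Theorem 1

Subscripts on functions denote partial derivatives. We treat the two factors in (7) separately and then combine them.

**Lemma 1.** *The function $\psi$ is increasing and concave in $\nu$. For $\nu\ge1$ and $t\ge0$,*

$$R_t>0,\quad R_{tt}\ge0,\quad R\ge tR_t,\quad R_\nu\le0,\quad R_{\nu t}\le0,\quad R_{\nu\nu}\ge0 .$$

The signs in $\nu$ reflect a classical fact: ratios of values of $I(\nu,\cdot)$ are Laplace transforms of Ornstein–Uhlenbeck passage times [15]. We give a direct proof.

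**Proof:** We have $I_t(\nu,t)=I(\nu+1,t)$, and integration by parts gives $I(\nu+2,t)=tI(\nu+1,t)+\nu I(\nu,t)$. Therefore

$$V\triangleq\psi_t=\nu+t\psi-\psi^2. \tag{13}$$

Here $V>0$ is the variance of the density proportional to $r^{\nu-1}e^{-r^2/2+tr}$ on $(0,\infty)$. For $\nu\ge1$, this density is a log-concave function times the standard Gaussian density. The Brascamp–Lieb variance inequality [16] then gives $V\le1$.

Let $\Omega=I^2e^{-t^2/2}$, so that $\Omega_t=(2\psi-t)\Omega$. Differentiating (13) gives

$$
\begin{aligned}
(\Omega\psi_\nu)_t&=\Omega, &(\Omega\psi_{\nu\nu})_t&=-2\Omega\psi_\nu^2,\\
(\Omega\psi_{\nu\nu\nu})_t&=-6\Omega\psi_\nu\psi_{\nu\nu},\qquad &(\Omega V_t)_t&=2\Omega V(1-V).
\end{aligned}
$$

As $t\to-\infty$, all partial derivatives of $I$ stay bounded, and $I(\nu,t)$ is at least a constant times $|t|^{-\nu}$. So the derivatives of $\psi$ grow at most polynomially, and each product in parentheses on the left tends to zero. Integrating from $-\infty$ gives, in turn,

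$$\psi_\nu>0,\qquad\psi_{\nu\nu}<0,\qquad\psi_{\nu\nu\nu}>0,$$

and $V_t\ge0$ for $\nu\ge1$.

It follows that $\psi(\nu+1,t)-\psi(\nu,t)$ is positive, and is decreasing and convex in $\nu$. This difference equals $(\ln R)_t$, and $R(\nu,0)=1$. Hence, for $t\ge0$, both $\ln R$ and $R$ are nonincreasing and convex in $\nu$. Also $R_t=R\,(\ln R)_t$ is positive and nonincreasing in $\nu$.

The inequality $V_t\ge0$ gives $R_{tt}\ge0$. Finally, (13) gives $\psi(\psi-t)=\nu-V\ge0$. Thus $\psi\ge t\ge tV$, which is $R\ge tR_t$. ∎

**Lemma 2.** *Fix $\alpha\in(0,1/2)$, and let primes on $A,B,C,x$ denote derivatives in $\nu$. For $\nu\ge1$, the derivatives $A',B',C',x'$ are negative, and $A'',B'',C''$ are nonnegative.*

The number $e^{-2A/\nu}$ is a beta quantile, and the monotonicity of $A$ is known from Askitis [17]. The proof below covers it as well.

**Proof:** *Step 1: $A$ as a quantile.* Let $S=\frac\nu2\ln(1+Z^2/\chi_\nu^2)$, so that $\Pr\{S>A\}=2\alpha$. Put

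$$\mu\triangleq\psi(\nu+1,0)=\frac{\nu}{\psi(\nu,0)}=\frac{\sqrt2\,\Gamma(\nu/2+1)}{\Gamma((\nu+1)/2)} .$$

By (12) and $dA/dc=\nu xs$, the density of $S$ is

$$f(a)=\sqrt{\frac2\pi}\;\frac{e^{-a}}{\mu\sqrt{1-e^{-y}}},\qquad y\triangleq\frac{2a}\nu,\quad a>0 .$$

Define

$$\eta\triangleq\frac y{e^y-1},\qquad\gamma\triangleq\frac{2\nu\mu_\nu}\mu,\qquad\beta\triangleq-\frac{\nu^2\mu_{\nu\nu}}\mu .$$

The function $\eta$ decreases from $1$ to $0$, and Lemma 1 gives $\beta\ge0$. The factor $F=(1-e^{-y})^{-1/2}$ satisfies $\nu F_\nu=\frac12\eta F$. Since $y\,d\eta/dy=\eta(1-\eta-y)$, it also satisfies $\nu^2F_{\nu\nu}=-\eta(1-\frac34\eta-\frac y2)F$. Therefore

$$\Lambda\triangleq-\frac{f_a}f=1+\frac1{\nu(e^y-1)},\qquad w\triangleq-\frac{\nu f_\nu}f=\frac{\gamma-\eta}2, \tag{14}$$

$$\Theta\triangleq\frac{\nu^2f_{\nu\nu}}f=\gamma w+\beta-\eta\left(1-\frac34\eta-\frac y2\right). \tag{15}$$

The functions $w$ and $\Theta$ are bounded in $a$, locally uniformly in $\nu$, so we may differentiate integrals of $f$ under the integral sign. In particular,

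$$\int_0^\infty wf=\int_0^\infty\Theta f=0 .$$

The first identity says that $\gamma=\mathbb E\,\eta\big(\ln(1+Z^2/\chi_\nu^2)\big)$. Since $\chi_\nu$ increases stochastically with $\nu$, the number $\gamma$ increases with $\nu$. The formula for $\mu$ gives $\gamma=2-2\ln2$ at $\nu=1$. Hence $\gamma>0.6$ for all $\nu\ge1$.

*Step 2: a single sign change.* Since $\eta+y/2=(y/2)\coth(y/2)$ is increasing, $1-\frac34\eta-\frac y2$ is decreasing. Its product with $\eta$ thus decreases while it is positive, and stays nonpositive afterwards. By (15) and $\beta\ge0$, the function $\Theta-\gamma w$ changes sign at most once, from negative to positive. Its mean under $f$ is zero, so

$$\int_A^\infty\Theta f\ge\gamma\int_A^\infty wf . \tag{16}$$

*Step 3: derivatives of $A$.* Outside integrals, $y,\eta,\Lambda,w$ are now evaluated at $a=A$. Differentiating $\int_A^\infty f=2\alpha$ in $\nu$ gives

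$$v\triangleq-\nu A'=\frac1{f(A)}\int_A^\infty wf>0,$$

where positivity holds because $w$ is strictly increasing with mean zero. Put $W=\Lambda v$. Differentiating again and using (16) gives

$$\nu^2A''=\frac1{f(A)}\int_A^\infty\Theta f-2wv+\Lambda v^2\ \ge\ v(\gamma-2w+W)=v(\eta+W). \tag{17}$$

This proves the claims for $A$ and $B$. Since $x=\sqrt{1-e^{-y}}$ and $y=2A/\nu$ has a negative derivative, we also get $x'<0$ and $C'<0$.

We will need a lower bound on $W$. As $\Lambda$ decreases in $a$,

$$f(A)=\int_A^\infty\Lambda f\le\Lambda(A)\int_A^\infty f .$$

Since $w$ increases in $a$, this yields $W\ge w$ when $w\ge0$. The same inequality is trivial when $w<0$. Hence

$$\sigma\triangleq W+\frac\eta2\ge\frac\gamma2>0.3 . \tag{18}$$

*Step 4: convexity of $C$.* Set $\vartheta=1-1/\Lambda$. Then $v=(1-\vartheta)W$, and $0<\vartheta\le e^{-y}$ because $\nu\ge1$. Also set

$$q\triangleq\frac{y+2v/\nu}{e^y-1}=\eta+2\vartheta W,$$

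so that $\sigma=v+q/2$. From $y=2A/\nu$ we obtain

$$\nu y'=-(y+2v/\nu),\qquad\nu^2y''=2\nu A''+2(y+2v/\nu).$$

Since $\ln C=A+\frac12\ln(1-e^{-y})$, it follows that $\nu(\ln C)'=-\sigma$ and

$$T\triangleq\frac{\nu^2C''}C=\Lambda\nu^2A''+q-\frac12q^2e^y+\sigma^2 .$$

By (17), $\Lambda\nu^2A''\ge W(\eta+W)=\sigma^2-\eta^2/4$. Moreover, $qe^y=q+y+2v/\nu\le2\sigma+y$. Therefore

$$
\begin{aligned}
T&\ge2v\sigma+q\left(1-\frac y2\right)-\frac{\eta^2}4\\
&=W\big[2\sigma(1-\vartheta)+\vartheta(2-y)\big]+\eta\left(1-\frac y2-\frac\eta4\right).
\end{aligned}
$$

By (18), the square bracket is at least $0.6-\vartheta(y-1.4)\ge0.6-e^{-2.4}>1/2$. Thus

$$T\ge\frac W2+\eta\left(1-\frac y2-\frac\eta4\right). \tag{19}$$

If $y\le3/2$, both terms are nonnegative.

If $y>3/2$, then $\eta<1/2$, and (18) gives $W\ge(0.6-\eta)/2$. So (19) implies

$$T\ge0.15-\eta\left(\frac y2-\frac58\right)=0.15\,\eta\,H(y),\qquad H(y)\triangleq\frac{e^y-1}y-\frac{10}3y+\frac{25}6 .$$

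The function $H$ is convex on $y>0$, by its power series. It satisfies

$$H(5/2)>0.3,\qquad-0.3<H_y(5/2)<0,\qquad H_y(3)>0 .$$

Its tangent at $5/2$ shows that $H>0$ on $(0,3]$, and $H$ increases beyond $3$. Hence $T\ge0$ in both cases. ∎

**Proof of Theorem 1:** Let $\tau=\sqrt{2\pi}(\alpha_0-\alpha)$. Then (7) becomes

$$\delta_\tau=b(\nu,\tau,\delta),\qquad b\triangleq B\,R(\nu,\delta x).$$

Treat $\delta\ge0$ as an independent argument of $b$, and write $t=\delta x$. For $\tau>0$ and $\nu\ge1$, Lemmas 1 and 2 give

$$
\begin{aligned}
b_\nu&=B'R+BR_\nu+B\delta x'R_t<0,\\
b_{\delta\delta}&=CxR_{tt}\ge0,\\
b_{\nu\delta}&=C'R_t+CR_{\nu t}+C\delta x'R_{tt}\le0 .
\end{aligned}
$$

The expression for $b_{\nu\nu}$ contains $x''$, whose sign we do not control. We eliminate it using $2B'x'+Bx''=C''-B''x$, and obtain

$$
\begin{aligned}
b_{\nu\nu}={}&B''(R-tR_t)+\delta C''R_t+2B'R_\nu\\
&+B\big(R_{\nu\nu}+2\delta x'R_{\nu t}+\delta^2x'^2R_{tt}\big)\ \ge\ 0,
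\end{aligned}
$$

since every term is nonnegative.

Along the solution, $\delta\ge0$, and differentiation in $\nu$ gives

$$
\begin{aligned}
(\delta_\nu)_\tau&=b_\delta\,\delta_\nu+b_\nu,\\
(\delta_{\nu\nu})_\tau&=b_\delta\,\delta_{\nu\nu}+\big(b_{\nu\nu}+2b_{\nu\delta}\,\delta_\nu+b_{\delta\delta}\,\delta_\nu^2\big).
\end{aligned}
$$

Both $\delta_\nu$ and $\delta_{\nu\nu}$ vanish at $\tau=0$, by Proposition 1. The first linear equation has a negative forcing term, so $\delta_\nu<0$ for $\tau>0$. The forcing term of the second is then nonnegative, so $\delta_{\nu\nu}\ge0$.

Finally, $(\delta^2)_{\nu\nu}\ge2\delta_\nu^2>0$, so $E_{\rm c}$ is strictly convex. The power $E_{\rm c}/m$ is a product of two positive, strictly decreasing and convex functions, and is therefore strictly decreasing and strictly convex. ∎

## Appendix C: Proof of Theorem 2

The first inequality in (10) is (3). Put $\nu=2m-1$, $M=2^N$, $\alpha_1=1/M$ and $\alpha_2=2^{-g}/M$. Let $c_i,x_i$ be the values of $c,x$ at $\alpha_i$.

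The first condition in (9) implies $2^g\ge e$. Since $L\le\nu$, the second then gives $1+\rho\ge e^{2/\nu}>1+1/\nu$.

*Step 1: dependence on the payload.* As $\nu\to\infty$, we have $c\sqrt\nu\to Q^{-1}(\alpha)$ and $\chi_\nu/\sqrt\nu\to1$ in probability. So $A\to[Q^{-1}(\alpha)]^2/2$ and $\delta\to Q^{-1}(\alpha)+z$. Both $A$ and $\delta$ decrease in $\nu$, by Lemma 2 and Theorem 1. For every $\alpha\le\alpha_1$, it follows that

$$\nu x^2=\nu(1-e^{-2A/\nu})\ge L,\qquad\delta\ge Q^{-1}(\alpha_1)\ge\sqrt L . \tag{20}$$

At fixed $\nu$, the bound $\Lambda\ge1$ in (14) gives

$$0<\frac{dA}{d\ln(1/\alpha)}=\frac1{f(A)}\int_A^\infty f\le1. \tag{21}$$

From (6) and (12),

$$\frac{d\ln c}{dA}=\frac1{\nu x^2},\qquad\frac{dx}{dA}=\frac{1-x^2}{\nu x},\qquad\frac{d\delta}{dA}=\frac{\psi(\nu,\delta x)}{\nu x}. \tag{22}$$

By (13) and $V>0$, we have $\psi(\nu,t)\le t+\sqrt\nu$ for $t\ge0$. Hence, for $\alpha\le\alpha_1$,

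$$\frac{d\ln\delta}{d\ln(1/\alpha)}\le\frac1\nu+\frac1{\delta x\sqrt\nu}\le\frac2L .$$

Integrating from $\alpha_1$ to $\alpha_2$ proves the last inequality in (10). In the same way, (20)–(22) give $c_2\le2^{g/L}c_1$.

*Step 2: an upper bound on the amplitude.* From now on, fix $\delta=\delta(\nu,\alpha_2,\epsilon)$. The variable $c_2\chi_\nu+Z$ is a convex function of a standard Gaussian vector. Its Lipschitz constant is $\sqrt{1+c_2^2}=c_2/x_2$, and its mean is at most $c_2\sqrt\nu$.

We use two known facts. The median of a convex function of a Gaussian vector is at most its mean [18]. A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $z\ge0$ with probability at most $Q(z)$ [19]. With (20) and (9), they give

$$\delta\le c_2\sqrt\nu\left(1+\frac z{x_2\sqrt\nu}\right)\le c_1\sqrt{\nu(1+\rho)} . \tag{23}$$

*Step 3: the distribution of the received angle.* Rescale the channel to unit noise variance in $\mathbb R^{\nu+1}$. Following [8], draw $M$ codewords independently and uniformly on the sphere of radius $\delta$. Let $U$ be the normalized area of a cap whose half-angle is the angle between the sent codeword and the output. Then $\Pr\{U>\alpha_2\}=\epsilon$. By the union bound, the ensemble error probability is at most $\mathbb E\min\{1,MU\}$.

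If the output were pure noise, $U$ would be uniform and independent of the output norm, which would be distributed as $\chi_{\nu+1}$. Averaging the Gaussian likelihood ratio over this norm shows that the true density of $U$ is

$$\ell(u)=e^{-\delta^2/2}\,\frac{I(\nu+1,\delta x)}{I(\nu+1,0)},\qquad x=x(\nu,u).$$

For $u\le\alpha_1$, (21) and (22) give

$$-\frac{d\ln\ell}{d\ln u}\le\lambda\triangleq\delta\,\psi(\nu+1,\delta x)\,\frac{1-x^2}{\nu x}.$$

By (13), $\psi(\nu+1,t)^2\le t\,\psi(\nu+1,t)+\nu+1$. Since $c=c(\nu,u)\ge c_1$, this and (23) yield

$$\lambda^2\le\frac{\delta^2}{\nu c^2}\Big[x^2\lambda+(1-x^2)\Big(1+\frac1\nu\Big)\Big]\le(1+\rho)\max\{\lambda,1+\rho\}.$$

Hence $\lambda\le1+\rho$, and so $u^{1+\rho}\ell(u)$ is nondecreasing on $(0,\alpha_1]$.

*Step 4: comparison of error probabilities.* The function $Mu-\mathbf 1\{u>\alpha_2\}$ is nonnegative on $(0,\alpha_2]$ and nonpositive on $(\alpha_2,\alpha_1]$. Step 3 therefore gives

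$$
\begin{aligned}
\mathbb E\min\{1,MU\}-\epsilon
&=\int_0^{\alpha_1}\big(Mu-\mathbf 1\{u>\alpha_2\}\big)\ell(u)\,du\\
&\le\alpha_2^{1+\rho}\ell(\alpha_2)\int_0^{\alpha_1}\big(Mu-\mathbf 1\{u>\alpha_2\}\big)u^{-1-\rho}\,du\\
&=\alpha_2^{1+\rho}\ell(\alpha_2)\,M^\rho\left(\frac1{1-\rho}-\frac{2^{g\rho}-1}\rho\right)\le0,
\end{aligned}
$$

where the last inequality is the first condition in (9). Some code in the ensemble thus has error probability at most $\epsilon$. Its energy on the original channel is $\delta^2/2=E_{\rm c}(m,N+g,\epsilon)$, which completes the proof of (10).

For the two special cases, take $(g,\rho)=(2,1/2)$ and $(g,\rho)=(3,4/5)$. Both satisfy the first condition in (9). The second follows from

$$4^{1/70}\cdot\tfrac65<\sqrt{3/2}\qquad\text{and}\qquad8^{1/110}\big(1+10^{-1/2}\big)<\sqrt{9/5},$$

respectively. ∎
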